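\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\def\EE{\mathbb E}\def\RR{\mathbb R}\def\ZZ{\mathbb Z}
\def\cS{\mathcal S}\def\cQ{\mathcal Q}\def\cD{\mathcal D}\def\cU{\mathcal U}
\def\bC{\mathbf C}\def\OPT{\textsc{Opt}}\def\Ancrr{\textsc{Ancrr}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\val}{val}

\title{Black-box Reductions from Negatively Correlated Rounding:\\ Nearly Tight Bounds for Every Non-negative Perturbation Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study robust binary minimization in which the objective is perturbed by $k$ non-negative generators, with coefficients from a compact convex set $\cD\subseteq\RR^k_+$. The LP relaxation of the nominal problem is assumed to have an $\alpha$-approximate negatively correlated rounding. For every $\cD$ and every constant $\alpha\ge2$, we determine, up to polylogarithmic factors, the best ratio that a reduction with polynomially many oracle calls can guarantee for all generators. Only oracle calls are counted. This ratio is the loss $\kappa(\cD)$ incurred by rounding coordinates independently.

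The proof rests on a structure theorem for monotone norms. Up to polylogarithmic factors, independent rounding succeeds only if a union bound over scalar Chernoff bounds proves that it does, and it fails only if the norm contains a certain grid. We also show that $\kappa(\cD)\ge k^\eta$ makes robust spanning tree, shortest path and set cover hard to approximate within $k^{\Omega(\eta^2)}$, unless 3SAT has circuits of size $2^{O(\sqrt N)}$.
\end{abstract}

\section{Introduction}

The costs in a discrete optimization (DO) problem are often known only to lie in some set, and a robust solution should be cheap for all of them. For problems with a good LP relaxation, the usual method is to solve a convex relaxation of the robust problem and round the result in a way that obeys Chernoff bounds. With $k$ explicit scenarios, a union bound shows that this loses a factor $O(\log k)$. A general convex set has infinitely many scenarios, and this argument breaks down.

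Elbassioni~\cite{E19} formulated the method as a black-box reduction from a negatively correlated rounding. For polyhedral and ellipsoidal perturbations with $k$ generators he obtained ratios of the form $O(\alpha\sqrt{wk\log k})$, where $w$ measures the width of the data, and asked whether his bounds can be improved substantially. We answer the question for this black box, separately for each non-negative perturbation set.

\subsection{Integrality Gap Verifiers}

The nominal problem is to minimize a non-negative linear function over $\cS\subseteq\{0,1\}^n$, where $n\ge2$. Its relaxation is a rational polyhedron $\cQ\subseteq\RR^n_+$ containing $\cS$, with facets of polynomial encoding length. We identify sets with their incidence vectors and write $e_j$ for the unit vectors. Logarithms are natural.

\begin{definition}[\cite{E19}]
Let $\alpha\ge1$. A random $\widehat x\in\{0,1\}^n$ is an $\alpha$-\Ancrr\ of $x$ if $\EE[\widehat x]\le\alpha x$ and
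\[
\Pr[A\subseteq\widehat x]\le\prod_{j\in A}\Pr[\widehat x_j=1]\qquad\text{for all }A\subseteq[n].
\]
An $\alpha$-\Ancrr\ \emph{verifier} maps each $x\in\cQ$ to an $\alpha$-\Ancrr\ of $x$ that lies in $\cS$.
\end{definition}

For example, matroid bases have such a verifier with $\alpha=1$~\cite{CVZ10}. We also use a weaker notion.

\begin{definition}
Let $\alpha,\beta\ge1$. A random $\widehat x\in\{0,1\}^n$ is \emph{$(\alpha,\beta)$-concentrated at $x$} if $\EE[\widehat x]\le\alpha x$ and
\[
\Pr[w^T\widehat x>\alpha w^Tx+\beta\lambda]\le e^{-\lambda}\qquad\text{for all }w\in[0,1]^n,\ \lambda>0.
\]
\end{definition}

An $\alpha$-\Ancrr\ is $(2\alpha,1)$-concentrated, because $\EE[e^{w^T\widehat x}]=\EE\prod_j\big(1+(e^{w_j}-1)\widehat x_j\big)\le e^{2\alpha w^Tx}$.

\subsection{Robust Discrete Optimization Problems}

Let $\cD\subseteq\RR^k_+$, $k\ge2$, be a compact convex \emph{perturbation set}. An instance specifies a nominal vector $c^0\in\RR^n_+$ and a matrix $\bC\in\RR_+^{n\times k}$, whose columns are the \emph{generators}. With $\cU:=\bC\cD$, the robust problem is
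\begin{equation}\label{rob}
\OPT_R=\min_{y\in\cS}\ (c^0)^Ty+f(y),\qquad\text{where } f(x):=\max_{u\in\cU}u^Tx .
\end{equation}
On $\RR^n_+$, the function $f$ is monotone, subadditive and positively homogeneous. Every monotone norm arises in this way. By rescaling the generators and dropping null coordinates, we assume that $\max_{\delta\in\cD}\delta_i=1$ for all $i$. Then
\begin{equation}\label{sand}
\|\bC^Tx\|_\infty\le f(x)\le\|\bC^Tx\|_1\qquad(x\ge0).
\end{equation}

\subsection{Convex Relaxation and the Independent-rounding Gap}

For $t\ge0$ let
\[
G_t:=\{y\in\{0,1\}^n:f(y)\le t\},\qquad K_t:=\conv G_t .
\]
The constraint $x\in K_t$ is the strongest convex consequence of the guess $f(y)\le t$. For $x\in[0,1]^n$, let $X_x$ contain each $j$ independently with probability $x_j$, and put $F(x):=\EE[f(X_x)]$.

\begin{definition}
The \emph{independent-rounding gap} $\kappa(\cD)$ is the supremum of $F(x)/t$ over all $n$, all $\bC\in\RR_+^{n\times k}$, all $t>0$ and all $x\in K_t$.
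\end{definition}

By~\eqref{sand}, $1\le\kappa(\cD)\le k$. Here are three examples.
\begin{itemize}
\item For the simplex ($k$ scenarios), Chernoff bounds give $\kappa(\cD)=O(\log k)$.
\item For the non-negative part of the Euclidean ball, $\kappa(\cD)\le\sqrt2$. Indeed, let $v^j$ be the rows of $\bC$. Every $x\in K_t$ satisfies $f(x)\le t$ and, since $v^j\ge0$, also $\sum_jx_j\|v^j\|_2^2\le t^2$. These two constraints give $\EE[f(X_x)^2]\le2t^2$.
\item For a product of $\sqrt k$ simplices with $\sqrt k$ coordinates each, $\kappa(\cD)=\Omega(\sqrt k)$. To see this, take $\bC=I$, $t=1$ and $x_j=1/\sqrt k$.
\end{itemize}

\subsection{Black-box Reductions and their Guarantees}

A \emph{black-box reduction} knows $\cD$, $\bC$ and $c^0$, and may compute with them at no charge. It learns about the nominal problem only through \emph{calls}. A call is one of the following: a separation query to $\cQ$, a membership query to $\cS$, the minimization of a non-negative linear function over $\cS$ or $\cQ$, or a run of the verifier (which rejects points outside $\cQ$). Our algorithm uses only the first and the last of these.

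The reduction has \emph{ratio} $\rho$ if, with probability at least $2/3$, it returns a member of $\cS$ of robust cost at most $\rho\cdot\OPT_R$. It is \emph{$\rho$-robust-with-high-probability} if this probability is at least $1-1/n$.

\subsection{Summary of Main Results}

Table~\ref{tab} lists the bounds. By its first and third rows, for every $\cD$ and constant $\alpha\ge2$, the best ratio attainable with polynomially many calls lies between $\Omega(\kappa(\cD)/\log^5k)$ and $O(\kappa(\cD))$. Neither the width of the data nor the number of items enters.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Nominal problem & Conditions & Ratio & Where\\\hline\hline
$\alpha$-\Ancrr\ verifier & polynomially many calls & $O(\alpha\kappa)$ & Thm.~\ref{upper}\\\hline
$(\alpha,\beta)$-concentrated verifier & polynomially many calls & $O((\alpha+\beta\log^2n)\kappa\log n)$ & Cor.~\ref{conc}\\\hline
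$2$-\Ancrr\ verifier, integral LP & $q$ calls, worst generators & $\Omega(\kappa/(\log^4k\log q))$ & Thm.~\ref{lower}\\\hline
spanning tree, shortest path, & polynomial time, $\kappa\ge k^\eta$, & $k^{\Omega(\eta^2)}$ & Thm.~\ref{hard}\\
set cover & no $2^{O(\sqrt N)}$ circuits for 3SAT & &\\\hline
\end{tabular}
\caption{Upper bounds (first two rows) and lower bounds (last two rows), with $\kappa=\kappa(\cD)$.}\label{tab}
\end{table}

The upper bounds count calls. Optimizing over $K_t$ can itself be hard, and we obtain polynomial running time only when $K_t$ has a tractable substitute (Remark~\ref{eff}).

The main step is Theorem~\ref{struct}, which does not involve the nominal problem. For an arbitrary monotone norm, it says that three quantities agree up to polylogarithmic factors in $n$:
\begin{itemize}
\item the loss of independent rounding;
\item the loss of the best proof by scalar Chernoff bounds and a union bound;
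\item the gap of a grid of vectors whose rows are cheap and whose large transversals are all expensive. (Here we claim only that a large loss yields such a grid.)
\end{itemize}
One consequence is that scalar Chernoff bounds alone imply upper bounds in every monotone norm, such as a matrix Chernoff bound, with a polylogarithmic loss (Corollary~\ref{conc}).

\subsection{Some Related Work}

Bertsimas and Sim~\cite{BS03} gave a black-box reduction for a single budget, and~\cite{E19} extends it to a constant number of budgets. Finite scenario sets have been studied problem by problem; see~\cite{KKZ15} for selection and~\cite{TV26} for recent work on network design. Roundings with Chernoff-type tails include swap rounding~\cite{CVZ10} and sub-isotropic rounding~\cite{B19}.

For particular norms with exponentially many scenarios, rounding has been analyzed by special arguments. Cut counting~\cite{K99} is a weighted union bound of the kind that we show to be always available. Matrix Chernoff bounds are known for pipage rounding~\cite{HO14} and strongly Rayleigh measures~\cite{KS18}. They are sharper than ours, but use the structure of the distribution. Kesselheim, Molinaro and Singla~\cite{KMS24} identify $p$-supermodularity as a sufficient condition for several related guarantees. Chen, Li, Rabani and Zhang~\cite{CLRZ25} ask about objectives beyond symmetric norms and submodular functions.

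Oracle lower bounds that plant a solution are standard in submodular minimization~\cite{GKTW09,SF11}. The obstruction we use is the coverage objective of red-blue set cover~\cite{CDKM00}. In those works the objective is designed for the lower bound. Here it is given, and the task is to find the obstruction inside it.

\medskip
\noindent{\bf Outline of the techniques.} The $O(\alpha\kappa)$ bound is a short deduction from the theorem of Park and Pham on selector processes~\cite{PP24}. For the structure theorem, we sample elements from a random expensive set. After conditioning on a short prefix, the next samples are almost independent; this is the pinning argument of~\cite{M08,RT12}. If their common law lies essentially in the relaxation, independent rounding is expensive, and we extract a grid. Otherwise duality gives a violated constraint that depends only on the prefix. There are few prefixes, so few constraints suffice. Prefixes thus act like the fingerprints of the container method~\cite{BMS15,ST15}.

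\section{A Robust-with-high-probability Approximation Algorithm}

\begin{fact}[\cite{PP24}]\label{PP}
There is an absolute constant $L_0$ with the following property. Let $V$ be finite, let $g:2^V\to\RR_+$ be a supremum of non-negative linear functions, and let $V_p$ contain each element independently with probability $p\in(0,1)$. If $\EE[g(V_p)]>0$, there is a family $\mathcal A$ with $\sum_{A\in\mathcal A}p^{|A|}\le1/2$ such that every $Z$ with $g(Z)\ge L_0\EE[g(V_p)]$ contains a member of $\mathcal A$.
\end{fact}

\begin{lemma}\label{comp}
If $\widehat x$ is an $\alpha$-\Ancrr\ of $x\in[0,1]^n$, then $\Pr[f(\widehat x)>5L_0\alpha F(x)]\le1/2$.
\end{lemma}
\begin{proof}
Discard the items with $x_j=0$. If $F(x)=0$, then $f(\widehat x)=0$, so assume $F(x)>0$. Let $p:=\min\{1/2,\min_jx_j\}$, and let $V$ contain $n_j:=\lceil\alpha x_j/p\rceil$ copies of each $j$. For $Z\subseteq V$, let $g(Z)$ be the value of $f$ on the set of items with a copy in $Z$. This is a supremum of non-negative linear functions: choose $u\in\cU$ and one copy of each item.

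Item $j$ has a copy in $V_p$ with probability
\[
1-(1-p)^{n_j}\le1-e^{-4\alpha x_j}\le1-(1-x_j)^{\lceil4\alpha\rceil}.
\]
By subadditivity, $\EE[g(V_p)]\le5\alpha F(x)$. Now replace each item of $\widehat x$ by a uniformly random copy. The resulting set $Z$ has $g(Z)=f(\widehat x)$, and $\Pr[A\subseteq Z]\le p^{|A|}$ for all $A\subseteq V$. Apply Fact~\ref{PP} and a union bound.
\end{proof}

\begin{theorem}\label{upper}
Suppose the nominal problem has an $\alpha$-\Ancrr\ verifier. Then~\eqref{rob} has an $O(\alpha\kappa(\cD))$-robust-with-high-probability black-box reduction that makes polynomially many calls.
\end{theorem}
\begin{proof}
Try $t=0$ and all values $t=2^if(e_j)$ with $j\in[n]$ and $0\le i\le\lceil\log_2n\rceil$. For each $t$, minimize $(c^0)^Tx$ over $\cQ\cap K_t$ by the ellipsoid method. If this is feasible, run the verifier $O(\log n)$ times on the minimizer $x$. Return the best solution found.

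Let $y^*$ be optimal for~\eqref{rob}. Some $t$ that we try satisfies $f(y^*)\le t\le2f(y^*)$. For this $t$ we have $y^*\in\cQ\cap K_t$, so $(c^0)^Tx\le(c^0)^Ty^*$. Also $F(x)\le\kappa(\cD)t$. By Markov's inequality and Lemma~\ref{comp}, each run returns, with probability at least $1/4$, a solution of robust cost at most
\[
4\alpha(c^0)^Ty^*+10L_0\alpha\kappa(\cD)f(y^*).\qedhere
\]
\end{proof}

\begin{remark}\label{eff}
We may replace $K_t$ by any convex set $R_t$ with $G_t\subseteq R_t\subseteq[0,1]^n$. If $F\le\kappa t$ on $R_t$ for all $t$, where $\kappa\ge1$, the ratio is $O(\alpha\kappa)$. The algorithm runs in polynomial time if $f$ can be evaluated, and $R_t$ separated, in polynomial time.

For the Euclidean ball, the two constraints given in the introduction yield ratio $O(\alpha)$. For $f(x)=\lambda_{\max}(\sum_jx_jA_j)$ with $d\times d$ matrices $A_j\succeq0$, use the constraints $f(x)\le t$, and $x_j=0$ whenever $f(e_j)>t$. The matrix Chernoff bound for independent variables~\cite{T12} then yields ratio $O(\alpha\log(2d))$.
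\end{remark}

\section{Union Bounds and Grids}

Throughout this section, $f(e_j)\le1$ for all $j$, and $K\subseteq[0,1]^n$ is non-empty, compact, convex and down-closed. Put
\[
F^*:=\max_{x\in K}F(x),\qquad J:=\lceil200\log n\rceil,\qquad\Lambda:=(J+8)\log n .
\]

\begin{definition}
A \emph{union-bound certificate of quality $\rho$} is a finite list of pairs $(w,s)$, with $w\in[0,1]^n$ and $s\ge1$, such that:
\begin{itemize}
\item[(i)] $w^Tx\le s$ for every pair and every $x\in K$;
\item[(ii)] $\sum_{(w,s)}e^{-\Lambda s}\le1/n$;
\item[(iii)] $f(y)\le\rho\cdot\max\{1,\max_{(w,s)}w^Ty/s\}$ for every $y\in\{0,1\}^n$.
\end{itemize}
\end{definition}

The list may be exponentially long, as long as most of its constraints have large right-hand sides. The same list must work for all points of $K$.

\begin{definition}
A \emph{grid of gap $\gamma$} consists of $\tau>0$ and vectors $g^{ij}\in\ZZ^n_+$, for $i\in[2m]$ and $j\in[m]$ with $m\le n/2$, such that:
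\begin{itemize}
\item[(i)] $f(\sum_jg^{ij})\le\tau$ for every row $i$;
\item[(ii)] $f\ge\gamma\tau$ on the sum of any $m$ vectors taken from distinct rows.
\end{itemize}
\end{definition}

\begin{theorem}\label{struct}
\begin{itemize}
\item[(a)] There is a union-bound certificate of quality $O((F^*+1)\log n)$.
\item[(b)] Given a certificate of quality $\rho$, every $\widehat x$ that is $(\alpha,\beta)$-concentrated at a point of $K$ satisfies $\EE[f(\widehat x)]=O(\rho(\alpha+\beta\log^2n))$. In particular, $F^*=O(\rho\log^2n)$.
\item[(c)] If $K=K_1$ and $F^*\ge C\log^4n$ for a suitable absolute constant $C$, there is a grid of gap $\Omega(F^*/\log^4n)$.
\end{itemize}
\end{theorem}

We use the following form of the bounded differences inequality.

\begin{fact}[McDiarmid, Marton; see \cite{BLM13}]\label{bd}
Let $Z$ be a function of $s$ arguments that changes by at most $1$ when one argument changes, and let $P$ be a product measure. Then $P[Z\le\EE_P[Z]-a]\le e^{-2a^2/s}$ for $a>0$. Moreover, every probability measure $\nu$ satisfies
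\[
\EE_\nu[Z]-\EE_P[Z]\le\sqrt{s\,\mathrm{KL}(\nu\|P)/2}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{struct}]
We begin with (b). Let $i\ge1$ be an integer. By conditions (i) and (ii) on the certificate, the probability that some pair has $w^T\widehat x>(\alpha+i\beta\Lambda)s$ is at most $\sum e^{-i\Lambda s}\le n^{-i}$. Now apply (iii) and sum over $i$.

For (a) and (c), let $r$ range over $\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. Call $B\subseteq[n]$ \emph{$r$-flat} if some $u\in\cU$ has $u_j\ge1/r$ for all $j\in B$. Subsets of $r$-flat sets are $r$-flat, and $f(B)\ge|B|/r$.

For a sequence of items and blanks, let $Z_r$ be the largest size of an $r$-flat set of items that appear in it. Changing one entry changes $Z_r$ by at most $1$. If $z\ge0$ and $\|z\|_1\le s$, a \emph{draw from $z/s$} equals $j$ with probability $z_j/s$ and is blank otherwise.

For an integer $\sigma\ge1$, a \emph{$\sigma$-witness} is a pair $(r,z)$ with $z\in K$ such that, for $s:=\sigma r$, we have $\|z\|_1\le s$, and $s$ independent draws from $z/s$ satisfy $\EE[Z_r]\ge s/2$.

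\begin{claim}\label{c1}
If a $\sigma$-witness exists, then $F^*\ge\sigma/4$.
\end{claim}
\begin{proof}
Make a Poisson number of draws, with mean $s$. The items then appear independently, with probabilities $1-e^{-z_j}\le z_j$. With probability at least $1/2$ there are at least $s$ draws. Hence $F(z)\ge\frac12\cdot\frac s2\cdot\frac1r$.
\end{proof}

\begin{claim}\label{c2}
Suppose that no $\sigma$-witness exists. Fix $r$ and $s=\sigma r$, and let $\nu$ be a distribution on $r$-flat sets of size at least $10s$. Then there are at most $n^{Js}$ vectors $w\in[0,1]^n$, each satisfying $w^Tx\le s$ on $K$, such that
\[
\Pr_{B\sim\nu}\big[w^TB\ge|B|/5\text{ for one of these }w\big]\ge1/16.
\]
\end{claim}
\begin{proof}
Choose $B\sim\nu$. Given $B$, let $\xi_1,\xi_2,\ldots$ be independent uniform elements of $B$. By exchangeability, the entropies $h_i:=H(\xi_{i+1}\mid\xi_1,\ldots,\xi_i)$ are non-increasing in $i$. They lie in $[0,\log n]$, so some $\ell\in\{0,s,\ldots,(J-1)s\}$ has $h_\ell-h_{\ell+s}\le1/200$.

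Call $\xi_1,\ldots,\xi_\ell$ the \emph{prefix}, and the next $s$ entries the \emph{window}. Given the prefix, all entries of the window have the same law
\[
\pi=\EE\big[B/|B|\ \big|\ \text{prefix}\big].
\]
By the chain rule, the divergence of the conditional law of the window from $\pi^{\otimes s}$, averaged over the prefix, equals
\[
\sum_{i=0}^{s-1}(h_\ell-h_{\ell+i})\le s/200.
\]
The window lies in $B$, so its value of $Z_r$ is its number of distinct entries. This has mean at least $s-\binom s2/(10s)\ge0.95s$. By Fact~\ref{bd} and Jensen's inequality, the average of $\EE_{\pi^{\otimes s}}[Z_r]$ over the prefix is at least $0.9s$. Since $Z_r\le s$, the prefix satisfies
\begin{equation}\label{good}
\EE_{\pi^{\otimes s}}[Z_r]\ge0.8s
\end{equation}
with probability at least $1/2$.

Fix such a prefix. Since $K$ is down-closed, the minimax theorem gives
\begin{equation}\label{dual}
\max\{\|z\|_1:z\in K,\ z\le s\pi\}
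=\max_{x\in K}\sum_j\min\{x_j,s\pi_j\}
=\min_{w\in[0,1]^n}\Big(\max_{x\in K}w^Tx+s(1-w^T\pi)\Big).
\end{equation}
Suppose this value is at least $0.7s$, and let $z$ attain it. A draw from $z/s$ can be coupled with a draw from $\pi$ so that they differ with probability at most $0.3$. By~\eqref{good}, $(r,z)$ would then be a $\sigma$-witness.

Hence the value is less than $0.7s$. A minimizer $w$ in~\eqref{dual} therefore has $w^Tx\le s$ on $K$ and $w^T\pi>0.3$. Given the prefix, $w^TB/|B|$ lies in $[0,1]$ and has mean $w^T\pi$. So it is at least $0.2$ with conditional probability at least $1/8$. We keep one such $w$ for each prefix satisfying~\eqref{good}. There are at most $n^\ell\le n^{Js}$ prefixes.
\end{proof}

\begin{claim}\label{c3}
If no $\sigma$-witness exists, there is a certificate of quality $O(\sigma\log n)$.
\end{claim}
\begin{proof}
Fix $r$ and $s=\sigma r$. Say that $w$ \emph{catches} $B$ if $w^TB\ge|B|/5$. Apply Claim~\ref{c2} repeatedly, with $\nu$ uniform on the $r$-flat sets of size at least $10s$ that have not yet been caught. Since $2^n(15/16)^{16n}<1$, all these sets are caught after $16n$ rounds. This gives at most $16n\cdot n^{Js}$ pairs $(w,s)$.

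Take the union over $r$. Condition (i) is clear. Condition (ii) holds because $16n(\lceil\log_2n\rceil+1)n^{-8}\le1/n$.

For (iii), fix $y$ and let $\lambda:=\max\{2,\max_{(w,s)}w^Ty/s\}$. Every $r$-flat subset of $y$ either has fewer than $10\sigma r$ elements or is caught. In both cases it has at most $5\lambda\sigma r$ elements. Choose $u\in\cU$ with $u^Ty=f(y)$, and recall that all $u_j\le1$. The items of $y$ with $u_j\in[1/r,2/r)$ form an $r$-flat set, so they contribute at most $10\lambda\sigma$. The items in none of these classes have $u_j<1/n$. Therefore
\[
f(y)\le1+10\lambda\sigma(\lceil\log_2n\rceil+1).\qedhere
\]
\end{proof}

Part (a) follows from Claims~\ref{c1} and~\ref{c3} with $\sigma=\lfloor4F^*\rfloor+1$.

\begin{claim}\label{c4}
Let $K=K_1$ and $L:=\lceil130\log n\rceil$. If a $\sigma$-witness exists with $\sigma\ge L$, there is a grid of gap $\sigma/(8L)$.
\end{claim}
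\begin{proof}
Let $(r,z)$ be the witness and $s=\sigma r$. Since $Z_r\le n$, we have $s\le2n$. Write $z$ as the mean of a distribution $\mu$ on $G_1$. A draw from $z/s$ can be made in two stages: choose $a\in G_1$ with probability $\mu(a)|a|/s$ (and a blank with the remaining probability), then choose a uniform element of $a$.

Modify the first stage by treating every $a$ with $|a|<s/4$ as a blank. This affects a draw with probability at most $1/4$. So $s$ independent modified draws have $\EE[Z_r]\ge s/4$.

Let $m:=\lceil s/L\rceil$, so that $m\le2s/L\le s/4\le n/2$. For each row $i\in[2m]$, independently, perform the modified first stage $L$ times. From each set obtained, take a uniformly random sequence of $m$ distinct elements. Let $g^{ij}$ be the sum of the unit vectors of the $j$th entries of these sequences, where blanks contribute $0$. The sum of a row is dominated by the sum of at most $L$ members of $G_1$, so it has value at most $\tau:=L$.

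Now fix $m$ positions in distinct rows. They consist of $mL\ge s$ independent modified draws. By Fact~\ref{bd}, the first $s$ of these have $Z_r\ge s/8$, except with probability $e^{-s/32}$. In that case the sum of the $m$ vectors has value at least $s/(8r)=\sigma/8$. The number of ways to choose the positions is at most
\[
(2m^2)^m\le e^{2m\log n}\le e^{4s/130}<e^{s/32}.
\]
Hence some outcome works for all choices.
\end{proof}

By Claim~\ref{c3} and part (b), the absence of a $\sigma$-witness implies $F^*\le C'\sigma\log^3n$ for an absolute constant $C'$. So a witness exists for $\sigma=\lfloor F^*/(2C'\log^3n)\rfloor$, which is at least $L$ if $C$ is large enough. Claim~\ref{c4} now gives (c).
\end{proof}

\begin{corollary}\label{conc}
Let $f$ be any function of the form~\eqref{rob}, with no normalization of $f(e_j)$.
\begin{itemize}
\item[(a)] If $\widehat x$ is $(\alpha,\beta)$-concentrated at $x\in[0,1]^n$, then
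\[
\EE[f(\widehat x)]=O\big((\alpha+\beta\log^2n)\log n\big)\cdot\Big(F(x)+\max_{j:\,x_j>0}f(e_j)\Big).
\]
\item[(b)] With a verifier whose outputs are $(\alpha,\beta)$-concentrated at its input, the algorithm of Theorem~\ref{upper} has ratio $O((\alpha+\beta\log^2n)\kappa(\cD)\log n)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), replace $f(y)$ by its value on the restriction of $y$ to the support of $x$. Scale $f$ so that the last factor equals $1$; if it is $0$, there is nothing to prove. Apply Theorem~\ref{struct}(a) and (b) to $K=\{z:0\le z\le x\}$. For (b), use (a) and Markov's inequality in place of Lemma~\ref{comp}. Note that $f(e_j)\le t$ on the support of any $x\in K_t$.
\end{proof}

For example, let $A_j$ be $d\times d$ matrices with $0\preceq A_j\preceq I$ and $\sum_jx_jA_j\preceq I$. Then every $\widehat x$ that is $(O(1),O(1))$-concentrated at $x$ satisfies $\EE[\lambda_{\max}(\sum_j\widehat x_jA_j)]=O(\log^3n\log(2d))$.

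\section{Lower Bounds for Every Perturbation Set}

We first show that $\kappa(\cD)$ is essentially attained with $\poly(k)$ items. Let $\mu$ be a distribution on $G_1$. A \emph{fragment of rate $\theta$} is obtained by choosing $a\sim\mu$ and keeping each element of $a$ independently with probability $\theta$.

\begin{lemma}\label{frag}
Suppose $\mu$ has mean $p$ and is supported on sets of size at most $b$, where $b\ge1$. Let $V$ be a sum of independent fragments whose rates $\theta_i$ are at most $1/(2b^4)$ and add up to at least $1$. Then $\EE[f(V)]\ge F(p)/2-1$.
\end{lemma}
\begin{proof}
By monotonicity we may assume $\sum_i\theta_i=1$. Compare the $i$th fragment with a vector of independent Poisson variables of mean $\theta_ip$. Both equal $0$ with probability at least $1-\theta_i\|p\|_1$, and both equal $e_j$ with probability at least $\theta_ip_j(1-\theta_ib)$. So their total variation distance is at most $\theta_i^2b^2$.

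Thus $V$ can be coupled with a Poisson vector $W$ of mean $p$ so that $\Pr[V\ne W]\le1/(2b^2)$. Since $f(W)\le\|W\|_1$ and $\EE[\|W\|_1^2]\le2b^2$, the Cauchy--Schwarz inequality gives $\EE[f(V)]\ge\EE[f(W)]-1$. Finally, $W$ stochastically dominates $X_{p/2}$. The latter is a random half of $X_p$, so $F(p/2)\ge F(p)/2$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{small}
There are generators with $n\le2k^{15}$ items, all with $f(e_j)\le1$, and a distribution $\mu$ on $G_1$, whose mean $p$ satisfies $F(p)\ge\kappa(\cD)/4-2$. The distribution $\mu$ is uniform on a list of $2k^{12}$ sets, each of size at most $k^3$.
\end{lemma}
\begin{proof}
After scaling, there are generators and a distribution on $G_1$ whose mean $p'$ has $F(p')\ge\kappa(\cD)/2$. Call item $j$ \emph{small} if the $j$th row of $\bC$ has $\ell_1$-norm below $k^{-2}$. Let $X$ be the set of small items in $X_{p'}$.

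By~\eqref{sand}, each coordinate of $\bC^TX$ has mean at most $1$, and hence variance at most $k^{-2}$. Therefore
\[
\EE[f(X)]\le f(p')+\EE\big\|\bC^T(X-\EE X)\big\|_1\le2.
\]
So deleting the small items decreases $F(p')$ by at most $2$. Afterwards every $a\in G_1$ has at most $b:=k^3$ items, because $\|\bC^Ta\|_1\le k$.

Sample $R:=2b^4$ sets independently from the distribution, and give each its own copies of its items. Let $\mu$ be uniform on these $R$ disjoint sets, with mean $p$. Over the randomness of the sampling, the cost of $X_p$ is the cost of a sum of $R$ independent fragments of rate $1/R$. By Lemma~\ref{frag}, some outcome has $F(p)\ge(\kappa(\cD)/2-2)/2-1$.
\end{proof}

\subsection{A Lower Bound for Black-box Reductions}

\begin{theorem}\label{lower}
For every $\cD$ there are generators, with $\poly(k)$ items, for which the following holds. Every randomized black-box reduction that makes at most $q\ge2$ calls has ratio
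\[
\Omega\Big(\frac{\kappa(\cD)}{\log^4k\,\log q}\Big).
\]
This holds even if $c^0=0$, the set $\cS$ is closed under supersets, $\cQ=\conv\cS+\RR_+^n$, and the verifier is a $2$-\Ancrr\ verifier.
\end{theorem}
\begin{proof}
The bound is trivial if $\kappa(\cD)=O(\log^4k)$. Otherwise, Lemma~\ref{small} and Theorem~\ref{struct}(c) give generators $\bC$ and a grid of gap $\gamma=\Omega(\kappa(\cD)/\log^4k)$.

Form a new instance with items $(i,j)\in[2m]\times[m]$, where the row of the generator matrix for item $(i,j)$ is $\bC^Tg^{ij}$. The perturbation set is still $\cD$. A full row of the grid costs at most $\tau$, and any set that meets $m$ rows costs at least $\gamma\tau$.

Let $\cS_0$ consist of the sets that meet at least $m$ rows. Let $y^*$ be the union of $\ell:=\lceil\log_2(4q+4)\rceil$ independent uniformly random rows, and put
\[
\cS:=\cS_0\cup\{y:y\supseteq y^*\}.
\]
Let $\cQ_0$ and $\cQ$ be the dominants of $\conv\cS_0$ and $\conv\cS$. Then $\OPT_R\le\ell\tau$.

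\medskip
\noindent{\bf The verifier.} The family $\cS_0$ consists of the spanning sets of a truncated partition matroid. So $\cQ_0$ has a $1$-\Ancrr\ verifier~\cite{CVZ10}, and we use it on all points of $\cQ_0$. Any other $x\in\cQ$ satisfies $x\ge\lambda y^*+(1-\lambda)x^0$ for some $x^0\in\cQ_0$ and $\lambda\in[0,1]$. If $\lambda\ge1/2$ we return $y^*$, and otherwise we round $x^0$. In both cases the output is a $2$-\Ancrr\ of $x$.

\begin{claim}\label{c5}
For $w\ge0$ let $z_0(w):=\min_{y\in\cS_0}w^Ty$. Then $\Pr[w^Ty^*<z_0(w)]\le2^{-\ell}$.
\end{claim}
\begin{proof}
Let $\theta$ be the $m$th smallest of the $2m$ row minima of $w$. Then $z_0(w)\le m\theta$. At least half of the rows have minimum at least $\theta$, and so have total weight at least $m\theta$. The event requires that none of them is chosen.
\end{proof}

\noindent{\bf Hiding $y^*$.} Fix oracles for $(\cS_0,\cQ_0)$, whose separating inequalities have the form $w^Tx\ge z_0(w)$ with $w\ge0$. Let the oracles for $(\cS,\cQ)$ give the same answer whenever it is correct. Fix all random bits of the reduction and the verifier, and run the reduction on $(\cS_0,\cQ_0)$. Count its output as one more membership query. This run does not depend on $y^*$.

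A query at a point of $\cQ_0$ has the same answer in both instances. With every other call we associate a vector $w$: the objective of a minimization call, or the normal of the inequality that separates the query point from $\cQ_0$. Note here that a binary vector outside $\cS_0$ is also outside $\cQ_0$. If $w^Ty^*\ge z_0(w)$, the answer remains correct for $(\cS,\cQ)$.

By Claim~\ref{c5}, with probability at least $3/4$ the two runs coincide and the output is either infeasible or in $\cS_0$. By averaging, this holds for some fixed $y^*$, with probability at least $3/4$ over the random bits. So the ratio is at least $\gamma/\ell$.
\end{proof}

\subsection{Hardness for Classical Nominal Problems}

The nominal problem in Theorem~\ref{lower} is given by an oracle. We now show that a large gap also causes hardness for explicit problems. In \textsc{RepresentativesSelection}, the items are partitioned into groups, and one item must be chosen from each group. This is a special case of spanning tree and shortest path, on a chain of bundles of parallel edges. It is also a special case of set cover.

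A \emph{label cover} instance consists of a bipartite graph $(A,B,E)$ without isolated vertices, and maps $\pi_e:\Sigma_A\to\Sigma_B$ for $e\in E$. Given a labeling $\ell:A\to\Sigma_A$, let $\varphi_{b\sigma}$ be the fraction of the edges $e=(a,b)$ at $b$ with $\pi_e(\ell(a))=\sigma$. Put
\[
\val(\ell):=\sum_{b\in B}\frac{\deg b}{|E|}\max_\sigma\varphi_{b\sigma}.
\]
The next fact is the two-query PCP of Moshkovitz and Raz, with error $N^{-c_0}$ for a small constant $c_0$.

\begin{fact}[\cite{MR10}]\label{MR}
There is $c_0\in(0,1)$ such that, for large $N$, a 3SAT formula of size $N$ can be reduced in time $2^{O(\sqrt N)}$ to a label cover instance with $|E|,|\Sigma_B|\le N^2$ and $|\Sigma_A|\le2^{\sqrt N}$. If the formula is satisfiable, some labeling has value $1$. Otherwise every labeling has value at most $\epsilon:=N^{-c_0}$.
\end{fact}

\begin{fact}[see {\cite[Chapter 6]{BLM13}}]\label{sb}
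Let $V_i\ge0$ be independent random vectors with $f(V_i)\le1$, and let $W:=f(\sum_iV_i)$. Then $\Pr[W\le\EE[W]/2]\le e^{-\EE[W]/8}$.
\end{fact}

This is the lower tail bound for self-bounding functions. It applies because deleting $V_i$ decreases $W$ by at most $u^TV_i\le1$, where $u\in\cU$ attains $W$, and these amounts add up to $W$.

\begin{theorem}\label{hard}
There is an absolute constant $c>0$ with the following property. Let $\eta\in(0,1]$, and let $\cD_k\subseteq\RR^k_+$ be perturbation sets with $\kappa(\cD_k)\ge k^\eta$ for all large $k$. Suppose that robust \textsc{RepresentativesSelection}, with perturbation set $\cD_k$ and the generators as input, has a randomized polynomial-time algorithm of ratio $k^{c\eta^2}$. The algorithm may use $\poly(k)$ bits of advice about $\cD_k$. Then 3SAT formulas of size $N$ can be decided by circuits of size $2^{O(\sqrt N)}$.
\end{theorem}
\begin{proof}
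Let $N$ be large and $k:=\lceil N^{6/\eta}\rceil$. Take $\bC$ and $\mu$ from Lemma~\ref{small} for $\cD_k$.

\medskip
\noindent{\bf Choosing a scale.} Let $\theta_0:=1/(2N^2)$. A \emph{pattern of level $h$} is a finite list of rates in $[\theta_0N^{-2h},\theta_0(2\epsilon)^h]$ whose sum is at least $1$. Its \emph{cost} is $\EE[f(V)]$, where $V$ is the sum of independent fragments with these rates. Let $\psi_h$ be the infimum of the costs at level $h$, and put $T_h:=\max\{\psi_h,N^3\}$.

Each fragment has value at most $1$, so $\psi_0\le2N^2$ and $T_0=N^3$. Let $H:=\lceil168/(c_0\eta)\rceil$. Since $2\epsilon\le N^{-c_0/2}$ and $k\le N^{7/\eta}$, all rates at level $H$ are at most $1/(2k^{12})$. Lemma~\ref{frag} then gives $\psi_H\ge\kappa(\cD_k)/8-2\ge N^5$. So there is $h<H$ with $T_{h+1}\ge N^{2/H}T_h$. This forces $T_{h+1}=\psi_{h+1}$, and hence
\begin{equation}\label{jump}
\psi_{h+1}\ge N^{2/H}T_h\ge N^3 .
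\end{equation}
Fix a pattern $(\theta_i)$ of level $h$ and cost at most $2T_h$. By dropping rates we may assume that their sum is at most $2$, so there are $\poly(N)$ of them. The pattern, $\bC$ and $\mu$ depend only on $N$, and they form the advice. Rounding their entries to $\poly(N)$ bits has a negligible effect on what follows.

\medskip
\noindent{\bf The instance.} Apply Fact~\ref{MR} to the formula. All rates are at most $1/(2|E|)$. So we can greedily give the vertices $b\in B$ disjoint sets $I_b$ of indices with
\[
\frac{\deg b}{2|E|}\le\sum_{i\in I_b}\theta_i\le\frac{\deg b}{|E|}.
\]
For every $b$, every $i\in I_b$ and every $\sigma\in\Sigma_B$, sample an independent fragment of rate $\theta_i$. Assign each of its elements independently to a uniformly random edge at $b$. For an edge $e$ at $b$, let $g_{e,\sigma}$ be the sum of the unit vectors of the elements assigned to $e$ from the fragments with symbol $\sigma$.

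Create one group for each $a\in A$, with one item for each $\omega\in\Sigma_A$. The row of the generator matrix for item $(a,\omega)$ is $\bC^T\sum_{e\ni a}g_{e,\pi_e(\omega)}$, and $c^0=0$. The instance has size $2^{O(\sqrt N)}$, and its solutions are the labelings. The cost of a fixed labeling is distributed as the value of $f$ on a sum of independent fragments with rates
\[
\theta_i\varphi_{b\sigma}\qquad(b\in B,\ i\in I_b,\ \sigma\in\Sigma_B).
\]

\noindent{\bf Analysis.} For a labeling of value $1$, the non-zero rates form a sublist of our pattern. So its cost is at most $8T_h$ with probability at least $3/4$.

Now fix a labeling of value at most $\epsilon$. The vertices $b$ with $\max_\sigma\varphi_{b\sigma}\le2\epsilon$ are incident to at least half of the edges. Their non-zero rates $\theta_i\varphi_{b\sigma}$ add up to at least $1/4$, and they lie in the range allowed at level $h+1$. Four copies of this list form a pattern of level $h+1$. By subadditivity, the expected cost of the labeling is at least $\psi_{h+1}/4$.

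By Fact~\ref{sb} and~\eqref{jump}, its cost is below $\psi_{h+1}/8$ with probability at most $e^{-N^3/32}$. There are at most $2^{N^{2.5}}$ labelings. So with probability $1-o(1)$, all labelings of value at most $\epsilon$ cost at least $\psi_{h+1}/8$.

For a small enough absolute constant $c$, we have $k^{c\eta^2}<N^{2/H}/64$. Run the algorithm, and accept if the labeling it returns has value greater than $\epsilon$. An unsatisfiable formula is never accepted. By~\eqref{jump}, a satisfiable one is accepted with probability at least $1/3$. Repeating the procedure and fixing the random bits gives the circuits.
\end{proof}

\begin{remark}
Three limitations should be noted. First, the lower bounds concern the worst generators for a given $\cD$, and not each fixed generator matrix. Second, the hardness factor in Theorem~\ref{hard} is polynomial in $k$ but not in the number of items, which is exponential in a power of $k$. Third, we do not determine the exact ratio for the classical problems. For spanning trees, our results show that when $\kappa(\cD_k)=k^{o(1)}$, a ratio of $k^{o(1)}$ is attainable in polynomial time given separation over $K_t$ and evaluation of $f$. When $\kappa(\cD_k)\ge k^\eta$, a polynomial loss in $k$ is unavoidable under the stated assumption.
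\end{remark}

\end{document}
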